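\documentclass[10pt,conference]{IEEEtran}
\usepackage{amsmath,amssymb}
\newcommand{\bl}{\boldsymbol}
\newcommand{\ml}{\mathcal}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}

\begin{document}

\title{The Li--Negi Stability Region of Greedy Maximal Scheduling: A Counting Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In this paper we revisit Longest Queue First (LQF) scheduling of
single-hop traffic on a conflict graph. Li and Negi proved by fluid
limits that LQF is rate stable if the arrivals are bounded and obey
the strong law of large numbers, and the links can be ordered so that
each link and its earlier neighbors have total arrival rate below one.
We give a short, self-contained proof of this theorem. It compares the
peak values of the $k$-th and $(k+1)$-th longest queues by counting
the packets of two links over one time interval. The proof does not
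need bounded arrivals, and it gives an explicit backlog bound, which
is exponential in the number of links. We then show that the same
proof gives rate stability on the boundary of the region, and we treat
the companion theorem on static priorities by a busy period count.
\end{abstract}

\section{Introduction}
\label{sec_intro}

Max-weight scheduling \cite{tassiulas92} is throughput optimal in
wireless networks, but it calls for a maximum weight independent set
in every time slot. Greedy schedulers are much cheaper, and so one
would like to know which arrival rates they support.

For arbitrary maximal schedulers, a guarantee was given in
\cite{chaporkar08}. More is known for Longest Queue First (LQF)
scheduling. Dimakis and Walrand \cite{dimakis06} proved that it is
throughput optimal under the local pooling condition, and Joo, Lin and
Shroff \cite{joo08} extended their analysis to general graphs. Li and
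Negi \cite{li10} then found an explicit region $\ml A_{\text{LQF}}$ on
which LQF is rate stable. This is their main theorem, and it is our
subject. Further regions were obtained in \cite{lbx11} for i.i.d.\
arrivals.

The proofs of these LQF results that we know all follow the fluid
limit argument of \cite{dimakis06}. In \cite{li10}, one rescales the
sample paths, extracts a limit by the Arzel\`a--Ascoli theorem, and
transfers the scheduling rule to the limit. One then differentiates
almost everywhere, uses the fact that the longest fluid queues share a
derivative, and shows that this derivative is not positive. A
criterion from \cite{dai00} finally leads back to the original
network.

In this paper we replace these analytic steps by one recursion in the
original network. The peak of the $(k+1)$-th longest queue cannot lie
far below the peak of the $k$-th longest, unless the latter already
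lies far below the overall peak. This follows from two packet counts
and the pigeonhole principle, and no outside result is used. Applying
it $n$ times, where $n$ is the number of links, bounds the backlog on
every sample path in terms of the burstiness of the arrivals.

Several ingredients are borrowed. The observation that LQF is maximal
on a set of longest queues is from \cite{dimakis06}. The choice of the
lowest priority link in that set is from \cite{li10}, and a similar
ordering appears in \cite{joo08}. Burstiness is measured as in Cruz
\cite{cruz91}. Bounding queues rank by rank, with a gap separating the
long queues from the short ones, is a known device in adversarial
queueing. It is used for load balancing in \cite{akk02} and for
max-weight scheduling in \cite{lim12}, which are the closest earlier
works in method. Invariants on the $k$ fullest cups play a similar
role in cup games \cite{kw20}. Our contribution is the recursion
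(\ref{eqn_rec}) for LQF and the resulting proof.

Section \ref{sec_system} fixes the model. Section \ref{sec_lqf} proves
the LQF theorem and extends it to the boundary. Section \ref{sec_sp},
which is not needed for that theorem, treats Static Priority (SP)
scheduling, and Section \ref{sec_conclusion} concludes.

\section{System Model}
\label{sec_system}

We use the model of \cite{li10}, except that the number of arrivals in
a slot need not be bounded.

\subsection{Network Topology and Priority Vector}

The $n$ links are the vertices of a conflict graph
$\ml G=(\ml V,\ml E)$, and adjacent links cannot transmit in the same
slot. We write $\ml N_i$ for the set of neighbors of link $i$. A
priority vector $\bl p$ is a permutation of $(1,\ldots,n)$, in which a
smaller entry means a higher priority. Its matrix $P$ has $P_{ij}=1$
if $j=i$ or $j$ is a neighbor of $i$ with higher priority, and
$P_{ij}=0$ otherwise. Let $\ml P$ be the set of all such matrices.

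\subsection{Queueing Network}

Time is slotted. Let $A_i(t)$ and $D_i(t)$ count the packets that
arrive at and depart from link $i$ in slots $1,\ldots,t$. A
transmission removes one packet from the network, so the queue lengths
are
\begin{equation*}
\bl Q(t)=\bl Q(0)+\bl A(t)-\bl D(t).
\end{equation*}
We assume only that $\bl A(t)/t\to\bl a$ with probability 1 (w.p.1).
Define the burstiness up to time $T$ as
\begin{equation*}
\sigma(T)=\max_{i\in\ml V}\ \max_{0\le s\le t\le T}
\big[A_i(t)-A_i(s)-a_i(t-s)\big]\ge0.
\end{equation*}
Thus link $i$ receives at most $a_iw+\sigma(T)$ packets in any $w$
consecutive slots up to $T$. Moreover,
\begin{equation}\label{eqn_sigma}
\sigma(T)/T\to0\quad\text{w.p.1}.
\end{equation}
Indeed, if $\bl A(t)/t\to\bl a$, then for each $\delta>0$ there is a
$C$ with $|A_i(t)-a_it|\le\delta t+C$ for all $i$ and $t$, and hence
$\sigma(T)\le2\delta T+2C$.

In slot $u+1$, LQF scans the links in decreasing order of $Q_i(u)$,
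with ties broken arbitrarily. It schedules each nonempty link that has
no neighbor already scheduled. We use only the following immediate
consequence.

\smallskip
\noindent\textbf{(G)} \emph{If $Q_i(u)>0$, then in slot $u+1$ either
link $i$ transmits, or some $j\in\ml N_i$ with $Q_j(u)\ge Q_i(u)$
transmits.}

\subsection{Stability Region}

The network is \emph{rate stable} if $\bl D(t)/t\to\bl a$ w.p.1, or
equivalently if $\bl Q(t)/t\to\bl 0$ w.p.1. The region of Li and Negi
is
\begin{equation*}
\ml A_{\text{LQF}}=\{\bl a\in\mathbb R^n_+:
\|P\bl a\|_\infty<1\text{ for some }P\in\ml P\}.
\end{equation*}
For such $\bl a$ and $P$, every small enough $\epsilon>0$ satisfies
\begin{equation}\label{eqn_slack}
\sum_{j\in\ml V}P_{ij}(a_j+\epsilon)\le1\quad\text{for all }i\in\ml V.
\end{equation}
For instance, one can take $\epsilon=(1-\|P\bl a\|_\infty)/n$.

\emph{Example:} On the path $1$--$2$--$3$ with $\bl p=(1,2,3)$, we
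have $P\bl a=(a_1,\,a_1+a_2,\,a_2+a_3)$. So $\bl a=(0.4,0.4,0.4)$ lies
in $\ml A_{\text{LQF}}$, and (\ref{eqn_slack}) holds with
$\epsilon=0.1$.

\section{Stability Region of LQF Scheduling}
\label{sec_lqf}

The first sentence of the following theorem is Theorem 1 of
\cite{li10}.

\begin{theorem}\label{thm_lqf}
If $\bl a\in\ml A_{\text{LQF}}$, then LQF scheduling is rate stable.
More precisely, if $P\in\ml P$ and $\epsilon>0$ satisfy
(\ref{eqn_slack}), then on every sample path and for every $T$,
\begin{equation}\label{eqn_bound}
\max_iQ_i(T)\le\max_iQ_i(0)+n\epsilon^{-n}(\sigma(T)+1).
\end{equation}
\end{theorem}

The idea is as follows. Suppose that $k$ queues are all near the
overall peak at some time. While they are the $k$ longest, one of them
is served faster than it fills. That queue is still near the peak, so
this situation cannot have lasted long. Hence a $(k+1)$-th queue must
have been nearly as long a short time earlier.

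\begin{IEEEproof}
By (\ref{eqn_sigma}), it suffices to prove (\ref{eqn_bound}). Fix a
sample path and $T$, and put $\sigma=\sigma(T)$ and $q=\max_iQ_i(0)$.
Note that (\ref{eqn_slack}) gives $a_i+\epsilon\le1$ for all $i$. Let
$Q_{(k)}(t)$ be the $k$-th largest entry of $\bl Q(t)$, and define
\begin{equation*}
h_k=\max\Big\{q,\ \max_{0\le t\le T}Q_{(k)}(t)\Big\}\quad(1\le k\le n),
\end{equation*}
and $h_{n+1}=q$. Up to time $T$, no queue exceeds $h_1$, and at most
$k$ queues exceed $h_{k+1}$ at the same time. We claim that the gaps
$g_k=h_1-h_k$ satisfy
\begin{equation}\label{eqn_rec}
g_{k+1}\le(g_k+\sigma+1)/\epsilon,\qquad1\le k\le n.
\end{equation}
Since $g_1=0$, the claim gives
$h_1-q=g_{n+1}\le(\sigma+1)\sum_{k=1}^n\epsilon^{-k}$, which implies
(\ref{eqn_bound}).

The claim is trivial if $h_k=h_{k+1}$, so let $h_k>h_{k+1}\ge q$. Then
there are a time $0<t\le T$ and a set $S$ of $k$ links whose queues
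are all at least $h_k$ at time $t$. Let $s$ be the last time before
$t$ at which some link $l\in S$ has $Q_l(s)\le h_{k+1}$. It exists
because time $0$ qualifies. Put $w=t-s$.

\emph{First count.} Link $l$ receives at most $a_lw+\sigma$ packets in
slots $s+1,\ldots,t$, so
\begin{equation}\label{eqn_rise}
g_{k+1}-g_k\le Q_l(t)-Q_l(s)\le(1-\epsilon)w+\sigma.
\end{equation}

\emph{Second count.} Let $i$ be the link of $S$ with the lowest
priority, and let $B=S\cap(\{i\}\cup\ml N_i)$. Then
$\sum_{j\in B}(a_j+\epsilon)\le1$ by (\ref{eqn_slack}). At each of the
$w-1$ times $u$ with $s<u<t$, the $k$ queues of $S$ exceed
$h_{k+1}\ge0$, and therefore no other queue does. By (G), a link of
$B$ transmits in slot $u+1$. By the pigeonhole principle, some
$j\in B$ transmits in at least
$(a_j+\epsilon)(w-1)\ge(a_j+\epsilon)w-1$ of these slots. It receives
at most $a_jw+\sigma$ packets in slots $s+1,\ldots,t$. Since
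$Q_j(t)\ge h_k$ and $Q_j(s)\le h_1$, we get
\begin{equation}\label{eqn_fall}
-g_k\le Q_j(t)-Q_j(s)\le\sigma+1-\epsilon w.
\end{equation}

Thus $w\le(g_k+\sigma+1)/\epsilon$, and (\ref{eqn_rise}) yields
\begin{equation*}
g_{k+1}\le g_k+\sigma+\frac{1-\epsilon}{\epsilon}(g_k+\sigma+1)
\le\frac{g_k+\sigma+1}{\epsilon},
\end{equation*}
which is (\ref{eqn_rec}).
\end{IEEEproof}

We next show that the strict inequality in the definition of
$\ml A_{\text{LQF}}$ can be dropped. The fluid argument of \cite{li10}
also covers this case, although the theorem there does not state it.

\begin{corollary}\label{cor_boundary}
If $\|P\bl a\|_\infty\le1$ for some $P\in\ml P$, then LQF scheduling
is rate stable.
\end{corollary}
\begin{IEEEproof}
Fix any $0<\epsilon\le1$, and repeat the proof above with
$X_i(t)=Q_i(t)-\epsilon t$ in place of $Q_i(t)$. Property (G) holds
for $\bl X$, because the order of the entries is unchanged and
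$X_i(u)>0$ implies $Q_i(u)>0$. Inequality (\ref{eqn_rise}) holds for
$\bl X$ because $a_l\le1$. In the second count we now have
$\sum_{j\in B}a_j\le1$, so some $j\in B$ transmits at least $a_jw-1$
times. Hence $X_j(t)-X_j(s)\le\sigma+1-\epsilon w$, which is the upper
bound in (\ref{eqn_fall}). So (\ref{eqn_bound}) holds for $\bl X$, and
(\ref{eqn_sigma}) gives $\limsup_TQ_i(T)/T\le\epsilon$ for every $i$.
Now let $\epsilon\to0$.
\end{IEEEproof}

\section{Static Priority Scheduling}
\label{sec_sp}

Fluid limits are used once more in \cite{li10}, for its Theorem 3 on
SP scheduling. For completeness, we note that a standard busy period
count, in the style of \cite{cruz91}, is enough there.

Time is cut into blocks of $L$ slots, and each block into $K$
consecutive parts of $\theta^{(1)}L,\ldots,\theta^{(K)}L$ slots. The
arrivals are split into $K$ classes, each with its own sub-queues, and
class $k$ obeys the strong law with rate vector $\bl a^{(k)}$. The
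$k$-th part of every block serves only class $k$, and scans the links
in the order of a fixed priority vector with matrix $P^{(k)}$.

\begin{theorem}
If $\|P^{(k)}\bl a^{(k)}\|_\infty\le\theta^{(k)}$ for every $k$, then
this SP scheduler is rate stable.
\end{theorem}
\begin{IEEEproof}
Fix a class and drop its superscript, so that $\bl Q$ and $\sigma$
refer to this class. Let $m_i(T)=\max_{0\le t\le T}Q_i(t)$. Given $i$,
let $t$ attain this maximum. Let $s\le t$ be the last time with
$Q_i(s)=0$, or $s=0$ if there is none, and put $B=\{j:P_{ij}=1\}$.

At least $\theta(t-s)-L-1$ of the slots $s+2,\ldots,t$ belong to the
class. In each of them link $i$ is nonempty, so a link of $B$
transmits. In slots $s+1,\ldots,t$, the links of $B$ receive at most
$\theta(t-s)+n\sigma(T)$ packets. Therefore
\begin{align*}
m_i(T)&\le\sum_{j\in B}Q_j(t)\le\sum_{j\in B}Q_j(s)+n\sigma(T)+L+1\\
&\le Q_i(0)+\sum_{j\in B\setminus\{i\}}m_j(T)+n\sigma(T)+L+1.
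\end{align*}
Every link in the last sum has higher priority than $i$. By
(\ref{eqn_sigma}) and induction on the priority, $m_i(T)/T\to0$ w.p.1
for all $i$.
\end{IEEEproof}

\section{Conclusion}
\label{sec_conclusion}

In this paper we proved the Li--Negi stability theorem for LQF
scheduling from a single recursion on the peaks of the sorted queue
lengths. The proof assumes only the strong law for the arrivals, and
it extends to the boundary of the region. For rates in
$\ml A_{\text{LQF}}$, it also bounds the backlog linearly in the
burstiness. The factor $n\epsilon^{-n}$ in this bound is exponential
in $n$, and we do not claim that it is sharp.

\begin{thebibliography}{11}

\bibitem{tassiulas92}
L. Tassiulas and A. Ephremides, ``Stability properties of constrained
queueing systems and scheduling policies for maximum throughput in
multihop radio networks,'' \emph{IEEE Trans. Automat. Control},
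vol.~37, no.~12, 1992.

\bibitem{chaporkar08}
P. Chaporkar, K. Kar, X. Luo, and S. Sarkar, ``Throughput and fairness
guarantees through maximal scheduling in wireless networks,''
\emph{IEEE Trans. Inf. Theory}, vol.~54, no.~2, 2008.

\bibitem{dimakis06}
A. Dimakis and J. Walrand, ``Sufficient conditions for stability of
longest-queue-first scheduling: second-order properties using fluid
limits,'' \emph{Adv. Appl. Probab.}, vol.~38, no.~2, 2006.

\bibitem{joo08}
C. Joo, X. Lin, and N. B. Shroff, ``Understanding the capacity region
of the greedy maximal scheduling algorithm in multi-hop wireless
networks,'' in \emph{Proc. IEEE INFOCOM}, 2008.

\bibitem{li10}
Q. Li and R. Negi, ``Greedy maximal scheduling in wireless networks,''
arXiv:1007.4840, 2010.

\bibitem{lbx11}
B. Li, C. Boyaci, and Y. Xia, ``Performance guarantee under
longest-queue-first schedule in wireless networks,'' arXiv:1107.3199,
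2011.

\bibitem{dai00}
J. G. Dai and B. Prabhakar, ``The throughput of data switches with and
without speedup,'' in \emph{Proc. IEEE INFOCOM}, 2000.

\bibitem{cruz91}
R. L. Cruz, ``A calculus for network delay, Part I: Network elements
in isolation,'' \emph{IEEE Trans. Inf. Theory}, vol.~37, no.~1, 1991.

\bibitem{akk02}
E. Anshelevich, D. Kempe, and J. Kleinberg, ``Stability of load
balancing algorithms in dynamic adversarial systems,'' in \emph{Proc.
ACM STOC}, 2002.

\bibitem{lim12}
S. Lim, K. Jung, and M. Andrews, ``Stability of the max-weight
protocol in adversarial wireless networks,'' arXiv:1201.3066, 2012.

\bibitem{kw20}
W. Kuszmaul and A. Westover, ``The variable-processor cup game,''
arXiv:2012.00127, 2020.

\end{thebibliography}

\end{document}
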